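# Sharp Bounds on the Expected Size of the Network Topology of Identical Anisotropic Agents with Uniformly Random Headings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Voronoi-like partition of a square workspace among $n$ agents whose quadratic proximity metrics are rotated copies of one another. We ask how many pairs of agents are neighbors when an adversary chooses the positions and the headings are then drawn independently and uniformly. Suppose that the agents are at least a unit distance apart, that there are $\varphi$ agents per unit area, and that the aspect ratio $a$ of the metrics is bounded away from $1$. We prove that the expected number of neighboring pairs and the expected size of the partition are $O(n\min\{n,a\log(2+1/\varphi)\})$. Whenever $\varphi$ is below a constant threshold, this bound is attained up to a constant factor. Thus, for fixed $a$, the expected number of pairs can be quadratic, but only in exponentially large workspaces. If each agent instead picks one of two perpendicular headings by a coin toss, it can be quadratic in a workspace of side $O(n)$.

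## I. Introduction

In Voronoi-based coverage control, an agent exchanges information with the agents whose cells touch its own. For the standard Voronoi partition of points in general position, the resulting graph is planar, so the average agent has fewer than six neighbors. This guarantee is lost when agents prefer different directions of motion or sensing. Bakolas [1] models such networks by the Heterogeneous Quadratic Voronoi Partition (HQVP), whose cells may be disconnected, and studies how an agent can discover a superset of its neighbors. The size of the topology to be discovered is not analyzed there, although it limits the performance of every discovery method.

In the simulations of [1], the agents of the actual network carry the same anisotropic metric and differ only in position and heading. In this work, we ask whether such a network can keep its topology sparse, wherever its agents are, by letting each agent choose its heading at random. This rule requires no communication.

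*Literature review:* Anisotropic Voronoi diagrams were introduced by Labelle and Shewchuk [2]. In the plane, their worst-case size is $\Omega(n^2)$ and, by the bound of [3] on lower envelopes, $O(n^{2+\varepsilon})$. The cubic complexity quoted in [1] is that of the five-dimensional power diagram used in [4] to compute them. Their rendering for Poisson-distributed sites is studied in [5].

The closest results concern arbitrary positions with random attributes. Har-Peled and Raichel [6] show that isotropic metrics with random multiplicative weights give expected size $O(n\,\mathrm{polylog}\,n)$. Fan and Raichel [7] obtain expected size $O(n)$ when each site sees only a random half-plane, even if a coin toss between two half-planes is the only randomness. The first argument uses an ordering of the sites by weight that is valid at every point. The second uses that a site attains its Euclidean distance to a given point with constant probability. Rotated ellipses have neither property, and we show that neither conclusion holds for them. Our use of the separation between sites as a parameter follows work such as [8]. We know of no earlier subquadratic bound for randomly rotated ellipses at adversarial positions.

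*Statement of contributions:* We consider agents with equal additive gains, congruent metrics of aspect ratio $a\ge a_0>1$, and independent uniform headings. They are placed in a square with unit separation and density $\varphi$. We show that the worst-case expected average number of neighbors is
$$\Theta\big(\min\{n,\ a\log(2+1/\varphi)\}\big),$$
with constants depending only on $a_0$. The upper bound holds at every density and also controls the size of the whole partition. The lower bound holds for $\varphi\le\varphi_0(a_0)$. The key step, which needs no separation, is that each dyadic range of distances contributes $O(an)$ vertices in expectation. We also show that the law of the headings matters: with two equally likely perpendicular headings and small $\varphi$, the average can be $\Omega(\min\{n,1/\varphi\})$.

*Structure of the paper:* Section II formulates the problem. Section III analyzes a single scale, and Section IV sums over the scales. Section V gives the lower bounds and the main theorem. Section VI contains concluding remarks.

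## II. Preliminaries and Problem Formulation

### A. Notation

We write $e_\theta:=[\cos\theta,\ \sin\theta]^{\mathrm T}$ and $t_+:=\max\{t,0\}$. The closed disk with center $x$ and radius $\rho$ is $\mathcal B_\rho(x)$. A number $a_0>1$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $a_0$ and may change from line to line.

### B. The Network Model

There are $n\ge2$ agents at distinct, deterministic positions $x_1,\dots,x_n\in\mathbb R^2$. Let $r_i(x):=|x-x_i|$.

**Assumption 1.** For some $a\ge a_0$ and $b:=\sqrt{a^2-1}$, agent $i$ has the distance operator $\mathbf P_i=\mathbf I+b^2\nu_i\nu_i^{\mathrm T}$, where $\nu_i:=e_{\theta_i+\pi/2}$, and the proximity metric
$$\delta_i(x):=(x-x_i)^{\mathrm T}\mathbf P_i(x-x_i)=r_i(x)^2+b^2\big(\nu_i^{\mathrm T}(x-x_i)\big)^2 .$$

After normalization, this covers all anisotropic networks with equal additive gains and a common pair of eigenvalues. We call $\theta_i$ the *heading* of agent $i$. The line through $x_i$ parallel to $e_{\theta_i}$ is its *axis*. Note that $r_i\le\sqrt{\delta_i}\le ar_i$, that $\sqrt{\delta_i}$ is $a$-Lipschitz, and that $ca\le b\le a$.

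**Assumption 2.** The headings are independent and uniform on $[0,\pi[$.

**Assumption 3.** The agents lie in a closed square $\mathcal S$ of side $L$, and $|x_i-x_j|\ge1$ for $i\ne j$.

The *density* is $\varphi:=n/L^2$, and Assumption 3 implies $\varphi\le C$. Assumptions 1 and 2 are in force unless stated otherwise. Assumption 3 is not used in Propositions 1–6.

### C. Formulation of the Topology Size Problem

**Definition 1** ([1]). The cells of the HQVP are $\mathcal V^i:=\{x\in\mathcal S:\delta_i(x)\le\delta_j(x)\text{ for all }j\}$. Agents $i\neq j$ are *neighbors* if $\mathrm{bd}(\mathcal V^i)\cap\mathrm{bd}(\mathcal V^j)\ne\varnothing$.

The operators have equal traces, so $\delta_i-\delta_j$ is a nonconstant harmonic function and takes both signs near each of its zeros. Hence two agents are neighbors if and only if their cells intersect.

Let $N$ be the number of neighboring pairs. Let $K$, the *size* of the partition, be the total number of nodes, edges and faces of the plane graph formed by the cell boundaries.

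**Problem 1.** Given $n$, $a$ and $\varphi$, find the order of the largest possible values of $\mathbb EN$ and $\mathbb EK$ under Assumptions 1–3.

### D. Reduction to Counting Vertices

Let $z=(x,s)$ with $x\in\mathbb R^2$ and $s>0$. We say that $z$ lies *over* $x$ and has *radius* $\sqrt s$. Agent $i$ *passes through* $z$ if $\delta_i(x)=s$, and *covers* $z$ if $\delta_i(x)<s$. A *vertex* of a set of agents is a point $z$ through which three of them pass and which none of them covers. Define
$$h_i(z):=b^{-1}\sqrt{(s-r_i(x)^2)_+},\qquad H:=\sum_ih_i .$$
Agent $i$ covers $z$ exactly when $x$ is at distance less than $h_i(z)$ from its axis. This event has probability $p_i(z)=\frac2\pi\arcsin\min\{1,h_i/r_i\}$, and thus
$$\tfrac2\pi\min\{1,h_i/r_i\}\le p_i\le\min\{1,h_i/r_i\}.\tag{1}$$

**Proposition 1.** Almost surely, the following hold:

1. Every bisector $\{\delta_i=\delta_j\}$ is a nondegenerate hyperbola.
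2. Any three agents pass through at most four common points.
3. No four agents pass through a common point.
4. At every common point of three agents $i,j,k$, we have $h_i,h_j,h_k>0$.

*Proof.* The headings are almost surely distinct. Then $\mathbf P_i-\mathbf P_j$ is nonzero and traceless, and its quadratic form vanishes in the directions $(\theta_i+\theta_j)/2$ modulo $\pi/2$. These directions differ for the pairs $(i,j)$ and $(i,k)$. The two bisectors therefore have no common component, and Bézout's theorem gives 2).

At a singular point $x$ of a bisector, $g:=\mathbf P_i(x-x_i)=\mathbf P_j(x-x_j)$. With $\mathbf M:=\mathbf P_i^{-1}-\mathbf P_j^{-1}$, we get $g^{\mathrm T}\mathbf Mg=0$ and $v:=x_j-x_i=\mathbf Mg$. Since $\mathbf M$ is symmetric and traceless, $\mathbf M^2$ is a multiple of $\mathbf I$, so $v^{\mathrm T}\mathbf P_i^{-1}v=v^{\mathrm T}\mathbf P_j^{-1}v$. This event has probability zero, which proves 1).

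An agent passes through a given point with probability zero, so 3) follows from 2). Finally, fix $\theta_j\neq\theta_k$. The conics $\delta_j=r_i^2$ and $\delta_k=r_i^2$ have coprime quadratic parts. Hence $j$ and $k$ have only finitely many common points with $s=r_i^2$. Agent $i$ almost surely passes through none of them, which proves 4). ∎

The next result adapts the lifting of [4], in which equal traces save one dimension. We use the following form of the upper bound theorem [9]: for fixed $d$, a polyhedron in $\mathbb R^d$ defined by $m$ inequalities has $O(m^{\lfloor d/2\rfloor})$ faces.

**Proposition 2.** For any $m$ agents with arbitrary headings, the set $\arg\min_i\delta_i(x)$ takes at most $Cm^2$ values on the plane and at most $Cm$ values on a line. In particular, under Assumption 2, the agents almost surely have at most $Cm^2$ vertices.

*Proof.* For $x=(u,v)$, the function $\delta_i(x)-\frac{1+a^2}2|x|^2$ is an affine function $A_i$ of $y=(u,v,u^2-v^2,uv)$. The point $(y,\min_iA_i(y))$ lies in the relative interior of a face of the polyhedron $\{(y,t):t\le A_i(y)\text{ for all }i\}\subset\mathbb R^5$, and this face determines the set of minimizers. On a line with parameter $u$, each $\delta_i$ is affine in $(u,u^2)$, and the same argument applies in $\mathbb R^3$. The last claim follows from Proposition 1. ∎

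**Proposition 3.** Almost surely, the following holds for every closed square $Q$ and every nonempty set of agents. If the set has $V$ vertices over $Q$, and $m$ of its agents attain its minimum somewhere in $Q$, then its partition of $Q$ satisfies $N\le3K\le C(V+m)$.

*Proof.* By Propositions 1 and 2, at most $Cm$ pairs tie for the minimum on a side of $Q$, each at no more than two points. The nodes of the partition are these points, the corners of $Q$, and the projections of the vertices. Every edge ends at nodes, because the branches of a hyperbola are unbounded. Nodes have degree at most $8$, so there are at most $C(V+m)$ edges and faces. Every neighboring pair ties at some node, and at most three pairs tie at each node. ∎

## III. Analysis of a Single Scale

### A. An Integral Estimate

Let $\Omega:=\mathbb R^2\times\,]0,4]$. We call agent $i$ *regular* at $z\in\Omega$ if $h_i>0$ and $r_i^2-h_i^2\ge1/4$. In that case $1/2\le r_i<2$, and exactly two headings $\theta_i^\pm(z)$ make the agent pass through $z$. They depend smoothly on $z$, modulo $\pi$. Define
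$$D(z):=\sum_{\{i,j,k\}}\ \sum_{\pm,\pm,\pm}\big|\det(\nabla\theta_i^\pm,\nabla\theta_j^\pm,\nabla\theta_k^\pm)\big|,$$
where the first sum is over the triples of agents that are regular at $z$. Up to a constant factor, $D$ is the density of the common points of such triples.

**Proposition 4.** For $0<\gamma\le1$, we have $\int_\Omega De^{-\gamma H}\,dz\le C\gamma^{-3}an$.

*Proof.* Where $h_i>0$, put $w_i:=\partial_sh_i=1/(2b^2h_i)$. Differentiating the identity $\nu_i^{\mathrm T}(x-x_i)=\pm h_i$, in which $\nu_i$ is evaluated at $\theta_i^\pm(z)$, gives
$$\nabla\theta_i^\pm=\frac{\pm(\nu_i,0)\pm\nabla h_i}{\sqrt{r_i^2-h_i^2}},\qquad\nabla h_i=w_i\,\big(-2(x-x_i),\,1\big),$$
for suitable signs. We expand each determinant by multilinearity, noting that the denominators are at least $1/2$.

The term with three vectors $(\nu,0)$ vanishes. A term with one such vector has absolute value $2w_jw_k|\det(\nu_i,x_j-x_k)|$. A term with two has absolute value $w_k|\det(\nu_i,\nu_j)|$. By comparing each axis with the direction from its agent to $x$, we obtain
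$$|\det(\nu_i,\nu_j)|\le\frac{h_i}{r_i}+\frac{|x_i-x_j|}{r_j}+\frac{h_j}{r_j}.$$
Consequently $D\le C(D_0+D_1+D_2)$, where
$$D_0:=\sum|\det(\nabla h_i,\nabla h_j,\nabla h_k)|,$$
$$D_1:=\sum w_jw_k|x_j-x_k|,\qquad D_2:=\sum w_k\big(|x_i-x_j|+h_i+h_j\big).$$
All three sums are over ordered triples $(i,j,k)$ of distinct regular agents. We ignore the null set on which two of the distances $r_i$ coincide, and write
$$J_i(x):=\{j:r_j<r_i\},\qquad h_{ij}(x):=b^{-1}\sqrt{(r_i^2-r_j^2)_+},\qquad H_i:=\sum_jh_{ij}.$$

*Step 1: $D_0$ counts the vertices of a random polyhedron.* Let $\xi_1,\dots,\xi_n$ be independent exponential variables of rate $\gamma$. In the coordinates $(x,s-|x|^2)$, the inequalities $s\le r_l^2+b^2\xi_l^2$ define a convex polyhedron with at most $Cn$ vertices.

If $x_i,x_j,x_k$ are collinear, their determinant in $D_0$ is zero. Otherwise, $(h_i,h_j,h_k)$ maps the set $\{h_i,h_j,h_k>0\}$ diffeomorphically onto the positive octant. Any other inequality $l$ is strict at $z$ with probability $e^{-\gamma h_l(z)}$. Hence the probability that exactly the inequalities $i,j,k$ are tight at a vertex of the polyhedron is
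$$\gamma^3\int_{\{h_i,h_j,h_k>0\}}|\det(\nabla h_i,\nabla h_j,\nabla h_k)|\,e^{-\gamma H}\,dz .$$
Summing over the triples gives $\int_\Omega D_0e^{-\gamma H}\,dz\le C\gamma^{-3}n$.

*Step 2: $D_1$ is controlled by perimeters of convex polygons.* Relabel a triple so that agent $i$ is the farthest from $x$. Then $j,k\in J_i$ and $w_j,w_k\le w_i$. By the triangle inequality, the triple contributes at most $Cw_i(w_j|x_j-x_i|+w_k|x_k-x_i|)$ to $D_1$. For every $j\in J_i$ we have $h_j=\sqrt{h_i^2+h_{ij}^2}$, and therefore
$$2w_j|x_j-x_i|\le\frac{|x_j-x_i|}{b^2h_{ij}}=|\nabla h_{ij}|,\qquad H\ge\tfrac12\big(|J_i|\,h_i+H_i\big).$$
It follows that
$$D_1e^{-\gamma H}\le C\sum_{i:\,h_i>0}w_i|J_i|\,e^{-\gamma|J_i|h_i/2}\sum_{j\in J_i}|\nabla h_{ij}|\,e^{-\gamma H_i/2}.$$
Since $w_i\,ds=dh_i$ for fixed $x$, integration in $s$ yields
$$\int_\Omega D_1e^{-\gamma H}\,dz\le\frac C\gamma\sum_i\int_{\mathcal B_2(x_i)}\sum_{j\in J_i}|\nabla h_{ij}|\,e^{-\gamma H_i/2}\,dx .$$
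Now let the $\xi_j$ have rate $\gamma/2$, and consider the convex polygonal region $\{x:r_i^2-r_j^2\le b^2\xi_j^2\text{ for all }j\neq i\}$. By the coarea formula [10], the $i$-th integral on the right is $2/\gamma$ times the expected length of the boundary of this region inside $\mathcal B_2(x_i)$. By convexity, that length is at most $4\pi$. Thus $\int_\Omega D_1e^{-\gamma H}\,dz\le C\gamma^{-2}n$.

*Step 3: $D_2$ is controlled along rays.* We have
$$D_2\le2\,\partial_sH\sum_{i:\,h_i>0}\Big(H+\sum_{j\in J_i}|x_j-x_i|\Big).$$
We integrate the $i$-th term in $s$, starting from $s=r_i^2$, where $H=H_i$. This gives
$$\int_\Omega D_2e^{-\gamma H}\,dz\le\frac C{\gamma^2}\sum_i\int_{\mathcal B_2(x_i)}\Big(1+\sum_{j\in J_i}|x_j-x_i|\,e^{-\gamma H_i}\Big)dx .$$
On the ray $x=x_i+te_\theta$, with $v:=x_j-x_i$, we have $b^2h_{ij}^2=(2t\,e_\theta^{\mathrm T}v-|v|^2)_+$. Whenever $j\in J_i$, it follows that
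$$\partial_th_{ij}=\frac{b^2h_{ij}^2+|v|^2}{2tb^2h_{ij}}\ge\frac{|v|}{bt}.$$
Hence $\sum_{j\in J_i}|x_j-x_i|\le2b\,\partial_tH_i$ for almost all $t\le2$. Since $\int\partial_tH_i\,e^{-\gamma H_i}dt\le1/\gamma$, integration in polar coordinates gives $\int_\Omega D_2e^{-\gamma H}\,dz\le C\gamma^{-3}an$. ∎

### B. The Number of Vertices at One Scale

An agent that passes through a vertex need not be regular there. We handle such agents by localizing to small squares, on which they are about as likely to suppress all vertices of the given scale as to take part in one.

**Proposition 5.** For any $n$ distinct positions in the plane and any $R>0$, the expected number of vertices with radius in $[R,2R]$ is at most $Can$.

*Proof.* Let $\varepsilon:=\min\{1,a_0^2-1\}/40$. By subdividing the range and rescaling, it suffices to treat radii in $[1,1+\varepsilon]$. Tile the plane with closed squares of diameter $\varepsilon/a$. On each square, every $\sqrt{\delta_j}$ and every $r_j$ varies by at most $\varepsilon$. Fix a square $Q$ with center $y$. We call agent $j$

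- *near* if $r_j(y)\le1-3\varepsilon$, and *far* otherwise;
- *present* if $\sqrt{\delta_j(y)}\le1+3\varepsilon$;
- *blocking* if $\sqrt{\delta_j(y)}<1-\varepsilon$.

Let $m$ and $f$ be the numbers of present near agents and present far agents, and let $B$ be the event that no near agent is blocking. Let $V_Q$ count the vertices over $Q$ with radius in $[1,1+\varepsilon]$. Let $V_Q'$ count the vertices of the set of far agents that lie over $Q$ and have radius at most $1+2\varepsilon$. We claim that
$$V_Q\le C\,\mathbf 1_B\Big[(1+m)^2(V'_Q+f)+\tbinom m3\Big].\tag{2}$$

Indeed, a blocking agent covers every point that $V_Q$ could count, and the three agents of a counted vertex are present. The vertices with three, one and no far agents number at most $V_Q'$, $4fm^2$ and $4\binom m3$, respectively. Suppose that some counted vertex has exactly two far agents. Then $\min_{j\text{ far}}\sqrt{\delta_j}\le1+2\varepsilon$ throughout $Q$. Hence $V'_Q$ counts all vertices of the far agents over $Q$, and only present agents attain this minimum in $Q$. By Proposition 3, the partition of $Q$ among the far agents has at most $C(V_Q'+f)$ neighboring pairs. The two far agents of the vertex form such a pair, and each pair yields at most $4m$ vertices. This proves (2).

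We next treat the near agents. For these, $(1-\varepsilon)^2-r_j(y)^2\ge\varepsilon$. By (1), the probabilities of being present and of being blocking are both within constant factors of $\min\{1,1/(b\,r_j(y))\}$. With $\bar m:=\mathbb Em$, independence gives
$$\mathbb E\big[\mathbf 1_B\tbinom mt\big]\le\bar m^te^{t-c\bar m},\qquad t=0,1,2,3.$$
Moreover, $h_j\le2/b$ on $\Omega$. Consequently,
$$\mathbb E\big[\mathbf 1_B(1+m)^2\big]\le Ce^{-c\bar m},\qquad\mathbb E\big[\mathbf 1_B\tbinom m3\big]\le C\bar m,\qquad\bar m\ge c\sum_{j\text{ near}}h_j\ \text{ on }\Omega.\tag{3}$$

We now treat the far agents. At any point over $Q$ with radius at most $1+2\varepsilon$, a far agent satisfies $r_j\ge1-4\varepsilon\ge0.9$ and $h_j^2\le12\varepsilon/b^2\le0.3$. It is therefore regular whenever $h_j>0$. By Proposition 1, this condition holds almost surely for the three agents of a vertex.

We apply the area formula [10] to the maps $z\mapsto(\theta_i^\pm,\theta_j^\pm,\theta_k^\pm)$, as in the Kac–Rice method. It gives
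$$\mathbb EV'_Q=\pi^{-3}\sum_{\{i,j,k\}\text{ far}}\ \sum_{\pm,\pm,\pm}\int\big|\det(\nabla\theta_i^\pm,\nabla\theta_j^\pm,\nabla\theta_k^\pm)\big|\prod_{\substack{l\text{ far}\\ l\ne i,j,k}}(1-p_l)\,dz,$$
where the integral is over the points above $Q$ with radius at most $1+2\varepsilon$ and $h_i,h_j,h_k>0$. On $\Omega$, (1) implies $p_l\ge ch_l$, so the product is at most $\exp(3-c\sum_{l\text{ far}}h_l)$.

The pair $(m,\mathbf 1_B)$ is independent of $(V_Q',f)$. Combining (2) and (3), we obtain, for a constant $\gamma=\gamma(a_0)\in\,]0,1]$,
$$\mathbb EV_Q\le C\int_{Q\times]0,4]}De^{-\gamma H}\,dz+C\,\mathbb E(f+m).$$
Finally, we sum over $Q$. The integrals contribute at most $Can$ by Proposition 4. The squares for which a given agent is present lie in an ellipse of area at most $C/a$, so there are at most $Ca$ of them. The last terms therefore also contribute at most $Can$. ∎

Let $\Psi(z):=\sum_ip_i(z)$. The next estimate uses the sampling idea of Clarkson and Shor [11].

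**Proposition 6.** The expected number of vertices $z$ with radius in $[R,2R]$ and $\Psi(z)\ge M$ is at most $Can\,e^{-M/2}$.

*Proof.* Retain each agent independently with probability $1/2$. Condition on the headings of three agents, and let $z$ be one of their common points. Then $z$ is a vertex of the whole network with probability $\prod_l(1-p_l)$, and a vertex of the retained agents with probability $\frac18\prod_l(1-p_l/2)$. Both products run over the other agents. Since $1-p\le e^{-p/2}(1-p/2)$, the first probability is at most $8e^{(3-M)/2}$ times the second when $\Psi(z)\ge M$. We sum over such common points and over all triples, take expectations, and apply Proposition 5 to the retained agents. ∎

## IV. The Upper Bound on the Size of the Network Topology

Summing Proposition 5 over all radii up to $aL$ would give a factor $\log(aL)$. To replace it by $\log(2+1/\varphi)$, we show that few agents matter at large scales. From now on, Assumption 3 holds.

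**Proposition 7.** Let $\sqrt a\le R\le4L$ and $\eta:=(a/R^2)^{1/4}$. There is a deterministic set $Y$ of at most $C\eta L^2$ agents with the following property. For all $x\in\mathcal S$ and $\rho\in[R,2R]$, either $\Psi(x,\rho^2)\ge c\eta^{-1/2}$, or every agent in $\mathcal B_\rho(x)$ belongs to $Y$.

*Proof.* If $\eta>1/8$, let $Y$ contain all agents. Otherwise, $d:=\eta R$ satisfies $1\le d\le L/2$. Partition the plane into squares of side $d$, and call a square *heavy* if it contains at least $\eta d^2$ agents. The other squares contain at most $C\eta L^2$ agents in total, and we put these agents in $Y$.

Call a pair $(x,\rho)\in\mathcal S\times[R,2R]$ *sparse* if $\mathcal B_{\rho-d}(x)$ contains no heavy square. If a pair is not sparse, at least $\eta d^2$ agents satisfy $\rho^2-r_j^2\ge d\rho$. By (1), each of them has $p_j\ge c\sqrt\eta/a$, so
$$\Psi(x,\rho^2)\ge c\,\eta^{7/2}R^2/a=c\,\eta^{-1/2}.$$

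It remains to count the agents of heavy squares that lie in $\mathcal B_\rho(x)$ for some sparse pair, and to add them to $Y$. Let $Z$ be the union of the disks $\mathcal B_{\rho-R}(x)$ over all sparse pairs, and let $Z_t$ be its open $t$-neighborhood. Each of these agents is at distance at most $R$ from $Z$. The distance is also at least $R-3d$, since otherwise its square would lie in $\mathcal B_{\rho'-d}(x')$ for a sparse pair $(x',\rho')$. Thus the open disks of radius $1/2$ around these agents are disjoint subsets of $Z_{R+d}\setminus Z_{R-4d}$.

We now use Kneser's inequality [12], $\mathrm{area}(Z_{\lambda t})\le\lambda^2\,\mathrm{area}(Z_t)$ for $\lambda\ge1$. (For finite $Z$ it holds in each Voronoi cell by convexity, and the general case follows by exhausting a countable dense subset.) With $\lambda=(1+\eta)/(1-4\eta)$ and $\mathrm{area}(Z_R)\le CL^2$, it shows that $Z_{R+d}\setminus Z_{R-4d}$ has area at most $C\eta L^2$. The result follows. ∎

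**Proposition 8.** Under Assumptions 1–3, $\mathbb EK\le Cn\min\{n,\ a\log(2+1/\varphi)\}$.

*Proof.* By Proposition 3, it suffices to count the vertices over $\mathcal S$. There are at most $Cn^2$ of them by Proposition 2, so we may assume that $a\le n$.

First, consider radii at most $\sqrt a$. Tile the plane with squares $Q$ of side $\sqrt a$, and let $m_Q$ be the number of agents within distance $\sqrt a$ of $Q$. Then $m_Q\le Ca$ and $\sum_Qm_Q\le Cn$. A vertex of such a radius over $Q$ is a vertex of these $m_Q$ agents. By Proposition 2, there are at most $C\sum_Qm_Q^2\le Can$ such vertices.

The remaining radii are covered by the ranges $[R,2R]$ with $R=2^k\sqrt a$ and $k\ge0$. If $R\le4L$, Proposition 7 applies with $\eta=2^{-k/2}$. Each vertex in the range either is a vertex of $Y$ or satisfies $\Psi\ge c2^{k/4}$. By Propositions 5 and 6, these ranges contribute at most
$$Ca\sum_{k\ge0}\Big(\min\{n,\,2^{-k/2}L^2\}+n\,e^{-c2^{k/4}}\Big)\le Can\log(2+1/\varphi).$$

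Finally, let $R>4L$. Vertices over $\mathcal S$ have radius at most $\sqrt2aL$, so we may assume that $R\le\sqrt2aL$. In this range, every agent has $r_j\le\sqrt2L$ and $h_j\ge R/(2a)$. Hence $\Psi\ge cnR/(aL)\ge cR/L$. By Proposition 6, these ranges contribute at most $Can\sum_Re^{-cR/L}\le Can$. ∎

## V. Networks with Dense Topologies

### A. A Matching Lower Bound

A tight cluster of agents divides its surroundings into thin sectors, one pair for each agent. A distant agent interrupts a constant fraction of these sectors, and the sectors resume further out. We repeat this effect at many scales, with on the order of $a$ distant agents at each scale.

**Proposition 9.** There is $\varphi_0=\varphi_0(a_0)>0$ such that, for all $n\ge2$, $a\ge a_0$ and $\varphi\le\varphi_0$, some placement satisfying Assumption 3 has
$$\mathbb EN\ge cn\min\{n,\ a\log(2+1/\varphi)\}.$$

*Proof.* Let $\Lambda\ge24$ be a large constant depending on $a_0$, and let $\varphi_0:=(40\Lambda^2)^{-2}$. Let $\ell$ be the largest integer with $40\Lambda^{2\ell}\sqrt\varphi\le1$. Then $\ell\ge1$ and $\ell\ge c\log(2+1/\varphi)$. Define
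$$g:=\lceil b/48\rceil,\qquad k:=\min\{\lfloor n/2\rfloor,\ g\ell\},\qquad R_q:=\Lambda^{\ell+q}\sqrt k\quad(1\le q\le\ell).$$

A *block* is a square of side $20R_\ell$ containing $k$ *core* agents and $k$ *outer* agents. Take its center as the origin. The core agents lie within distance $2\sqrt k$ of the origin. The outer agents form at most $\ell$ groups of at most $g$ agents, and group $q$ lies within distance $2\sqrt k$ of $(R_q,0)$. Using a unit grid for each cluster ensures the required separation.

Since $L/(20R_\ell)\ge2\sqrt{n/k}$, the workspace contains at least $n/k$ non-overlapping squares of this size. We use $\lfloor n/(2k)\rfloor$ of them as blocks, and put the fewer than $2k$ remaining agents on a unit grid at the center of another.

Fix a core agent $i$ and an agent $j$ of group $q$ in the same block, and write $R:=R_q$. Then $0.99R\le|x_i-x_j|\le1.01R$. With probability $1/72$, the two axes form a triangle on a prescribed side of $[x_i,x_j]$, with an angle in $[\pi/6,\pi/4]$ at $x_i$ and an angle in $[\pi/3,\pi/2]$ at $x_j$. Condition on such headings.

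At the apex of the triangle, $\delta_j=r_j^2<r_i^2=\delta_i$, whereas $\delta_i<\delta_j$ at $x_i$. Hence the side joining $x_i$ to the apex contains a first point $x$ with $\delta_j(x)=\delta_i(x)=t^2$, where $t:=r_i(x)$. The angle bounds and the inequality $r_j(x)\le t$ give
$$0.49R\le r_j(x)\le t\le2R .$$
We use (1) to bound the probability that another agent $l$ covers $(x,t^2)$.

- If $l$ belongs to group $q$, then $r_l\ge R/3$ and $p_l\le6/b$. These agents contribute at most $6(g-1)/b\le1/8$.
- If $|x_l-x_i|\le d\le R/12$, then $r_l\ge R/4$ and $t^2-r_l^2\le4Rd$, so $p_l\le8b^{-1}\sqrt{d/R}$. We may take $d=4\Lambda^{-\ell-1}R$ for the core, and $d=2\Lambda^{-u}R$ for group $q-u$. Since $g/b\le C$, these agents contribute at most
$$\frac gb\Big(16\ell\,\Lambda^{-(\ell+1)/2}+12\sum_{u\ge1}\Lambda^{-u/2}\Big)\le\frac38,$$
provided that $\Lambda$ is large enough in terms of $a_0$.
- Every other agent is at distance at least $4R\geq 2t$ from $x_i$, so $p_l=0$.

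Thus $x\in\mathcal V^i\cap\mathcal V^j$ with conditional probability at least $1/2$. It follows that $\mathbb EN\ge\lfloor n/(2k)\rfloor k^2/144\ge nk/576$. Since $g\ge ca$, the proof is complete. ∎

Propositions 3, 8 and 9 give our main result.

**Theorem 1.** For every $a_0>1$ there are $c,C,\varphi_0>0$ such that the following hold under Assumptions 1–3, with $F:=n\min\{n,\ a\log(2+1/\varphi)\}$.

1. Every placement satisfies $\mathbb EN\le3\,\mathbb EK\le CF$.
2. For all $n\ge2$, $a\ge a_0$ and $\varphi\le\varphi_0$, some placement satisfies $3\,\mathbb EK\ge\mathbb EN\ge cF$.

**Remark 1.** The extended network of [1] also contains a $0$-th agent. Adding it creates at most $n$ neighboring pairs, so the upper bound on $\mathbb EN$ is unchanged. The lower bound also persists if $\delta_0=\lambda_0|x-x_0|^2$ for a prescribed $x_0\in\mathcal S$ and $0<\lambda_0<1$, with $c$ and $\varphi_0$ now depending on $\lambda_0$ as well. Indeed, we can carry out the construction in a square of side $\sqrt{\lambda_0}L/8$ at the corner of $\mathcal S$ farthest from $x_0$. There, $\delta_0\ge\lambda_0L^2/16>t^2$.

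### B. Two Headings Do Not Suffice

In the model of [7], one coin toss per site gives linear expected size. In the present model, a coin toss between two perpendicular headings can be exponentially worse, in terms of the density, than a uniform heading.

**Proposition 10.** Replace Assumption 2 by independent headings equal to $\pi/4$ or $-\pi/4$ with probability $1/2$ each. If $\varphi$ is below a constant depending on $a_0$, then some placement satisfying Assumption 3 has $\mathbb EN\ge cn\min\{n,1/\varphi\}$.

*Proof.* Let $\tau:=(a^2-1)/(a^2+1)$ and $k:=\min\{n,\lfloor\tau^2/(288\varphi)\rfloor\}$, so that $k\ge2$ for small $\varphi$. Consider a row of agents at $(1,0),\dots,(k,0)$. The agent at $(i,0)$ with heading $\pm\pi/4$ has
$$\delta_i(u,v)=\tfrac{a^2+1}2\Big[(u-i\mp\tau v)^2+(1-\tau^2)v^2\Big].$$
If $i$ has heading $\pi/4$ and $j$ has heading $-\pi/4$, the first square vanishes for both at $u=(i+j)/2$, $v=(j-i)/(2\tau)$. Both then attain the minimum over the row, and this minimum is at most $2v^2\le(k/\tau)^2$. If the row is centered in its own square of side $6k/\tau$, no outside agent has a smaller value at this point, so $i$ and $j$ are neighbors.

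By the choice of $k$, the workspace contains $\lceil n/k\rceil$ such squares, which accommodate all agents. Hence $\mathbb EN\ge\frac12\lfloor n/k\rfloor\binom k2\ge cnk$. ∎

## VI. Conclusion

We have determined the worst-case expected size of the topology induced by identical anisotropic agents with uniformly random headings, for aspect ratios bounded away from $1$ and densities below a constant. For fixed $a$ and unit separation, the expected average number of neighbors is bounded at constant density and is $O(\log n)$ in workspaces of polynomial size. It can be of order $n$ in workspaces of exponential size. Our proofs do not cover unequal additive gains, nor the limit $a\to1$, in which the standard Voronoi partition is recovered. It also remains open whether a distributed algorithm can discover the topology with a number of messages proportional to its size.

## References

[1] E. Bakolas, "Workspace partitioning and topology discovery algorithms for heterogeneous multi-agent networks," arXiv:2005.05392, 2020.

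[2] F. Labelle and J. R. Shewchuk, "Anisotropic Voronoi diagrams and guaranteed-quality anisotropic mesh generation," in *Proc. 19th Symp. Computational Geometry*, pp. 191–200, 2003.

[3] D. Halperin and M. Sharir, "New bounds for lower envelopes in three dimensions, with applications to visibility in terrains," *Discrete Comput. Geom.*, vol. 12, pp. 313–326, 1994.

[4] J.-D. Boissonnat, C. Wormser, and M. Yvinec, "Anisotropic diagrams: Labelle Shewchuk approach revisited," *Theoret. Comput. Sci.*, vol. 408, pp. 163–173, 2008.

[5] F. Ballani, "The generalised balanced power diagram: flat sections, affine transformations and an improved rendering algorithm," arXiv:2601.18593, 2026.

[6] S. Har-Peled and B. Raichel, "On the complexity of randomly weighted multiplicative Voronoi diagrams," *Discrete Comput. Geom.*, vol. 53, 2015; arXiv:1401.1477.

[7] C. Fan and B. Raichel, "Linear expected complexity for directional and multiplicative Voronoi diagrams," arXiv:2004.09385, 2020.

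[8] J. Erickson, "Nice point sets can have nasty Delaunay triangulations," *Discrete Comput. Geom.*, vol. 30, pp. 109–132, 2003.

[9] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

[10] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[11] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

[12] M. Kneser, "Über den Rand von Parallelkörpern," *Math. Nachr.*, vol. 5, pp. 241–251, 1951.
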